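# Convergence of Highlighted Map Generation Without a Decaying Learning Rate in the Likelihood Field Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Yoshimura et al. generate highlighted maps for Monte Carlo localization by a policy gradient method. Their convergence theorem requires square-summable learning rates, maps that stay in a fixed box, and repeated visits to the basin of a stable equilibrium. This article shows that, for the likelihood field model with nondegenerate gradient noise, the learning rate need not decay. We replace the box assumption by a projection that limits the contrast of the map and is relaxed slowly. For every bounded learning rate with a divergent sum, and for some that grow almost exponentially, the objective then converges almost surely and the maps become stationary. If the maps return to the basin of a local maximum that is strict up to equivalence, and the rates are not square summable, the normalized map converges to the equivalent map with the least gradient noise. The unmodified method has the same properties whenever its contrast stays bounded. For constant learning rates and almost every reward in a linear family, the basin assumption can also be dropped: the filter converges, and the maps approach local maximizers under the current contrast limit. The growth condition on the learning rate is sharp when its normalized version is nonincreasing.

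**INDEX TERMS** Highlighted map, Monte Carlo localization, policy gradient, scale invariance, stochastic approximation.

## I. INTRODUCTION

Monte Carlo localization (MCL) estimates the pose of a robot by weighting particles against a map [2]. Yoshimura et al. [1] proposed to improve its accuracy by reshading the map so that useful landmarks stand out. They treat resampling as a random policy and optimize this *highlighted map* by a method of REINFORCE type [3].

Their main result, [1, Th. 2], applies the Kushner–Clark theorem [4] to obtain convergence to an asymptotically stable equilibrium. Besides regularity conditions, it assumes that

- (A1) the particles stay in a bounded set;
- (A5) the maps stay in a fixed box;
- (A7) the learning rates satisfy $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$;
- (A8) the maps return infinitely often to a compact part of the basin of the equilibrium.

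Two difficulties arise for the likelihood field model used in [1]. Multiplying all cell likelihoods by one constant does not change the filter, so no equilibrium is isolated when every beam ends in an adjustable cell. Also, the best performance may require some likelihoods to become arbitrarily small relative to others, and then (A5) can fail.

The general theory still needs vanishing steps. For bounded noise, square summability can be weakened to $\sum e^{-c/\eta_k}<\infty$ for all $c>0$ [5]. Nonisolated critical points are treated in [6]–[8], which cover $\eta_k=k^{-s}$ for $2/3<s\le1$. Saddle avoidance with decaying steps is proved in [9]–[12]. Arbitrary constant learning rates are known to work for softmax policies in bandits and tabular problems [13], [14]. Those results exploit the fact that the policy class can approach a deterministic optimal policy. Here the optimal policy may be random, and the noise may persist at the optimum.

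Our starting point is that scale invariance makes the norm of the map grow, which reduces the effective step. This mechanism is known from normalized neural networks [15]–[17]. The closest analyses, [16] and [17], give complexity bounds under global smoothness assumptions, and [18] proves almost sure convergence for the related AdaGrad method. Our objective need not even extend continuously to the boundary of the set of maps. A noise-driven drift along symmetry directions has been derived in small-step and continuous-time models [19], [20]. We identify its almost sure limit for the discrete algorithm.

For the likelihood field model with nondegenerate noise, the contributions are as follows.

- With a contrast projection, the objective converges and the iterates become stationary. None of (A1), (A5), (A8), or square summability is assumed (Theorem 1).
- Under a scale-free form of (A8) and $\sum\eta_k^2=\infty$, the normalized map converges to an explicitly characterized limit (Theorem 2).
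- For constant and certain power-law learning rates, and almost every perturbed reward, the filter converges and the maps approach constrained local maximizers without (A8) (Theorem 3).
- The permitted growth of the learning rate is sharp under a monotonicity condition (Theorem 4).

The proofs borrow expanding projections [21], the Moreau envelope argument of [22], the critical-value argument of [5], entropy projection as in Birch's theorem [23], a sign-pattern argument from [24], and generic nondegeneracy as in [25].

Section II describes the model. Section III gives the method and the theorems, Section IV gives examples, and Section V concludes. The longer proofs are in the appendices.

**Notation:** Products, quotients, squares, and logarithms of vectors are taken entrywise. We write $\theta^\beta:=\prod_\mu\theta_\mu^{\beta_\mu}$, $|\cdot|$ for the Euclidean norm, and $\mathbf 1$ for the all-ones vector. The symbol $E_k$ denotes expectation given the iterations before iteration $k$. Positive constants $c,C$ may change from line to line.

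## II. PROBLEM FORMULATION

### A. MCL WITH A LIKELIHOOD FIELD

As in [1], the controls, measurements, and true poses at times $1,\dots,T$ are fixed. At time $t$, a random motion model that does not depend on the map moves the $N$ particles. Let $\beta_t^{(i)}\in\mathbb N_0^M$ count the beam endpoints in each cell, as seen from particle $i$. Every endpoint is assigned to a cell, and the exterior of the grid may serve as one more adjustable cell. Thus $\langle\mathbf 1,\beta_t^{(i)}\rangle$ does not depend on $i$.

An endpoint in cell $\mu$ contributes the factor $\kappa_2m^{(\mu)}+\kappa_3$ to the particle weight. We represent the map $m$ by the positive vector $\theta:=m+(\kappa_3/\kappa_2)\mathbf 1$. The offspring numbers $a_t^{(i)}$ are multinomial with $N$ trials and probabilities

$$\pi_t^{(i)}=\theta^{\beta_t^{(i)}}\Big/\sum_j\theta^{\beta_t^{(j)}}.\tag{1}$$

The reward $r_t$ is a bounded measurable function of $t$ and the resampled particle set. The objective is $J(\theta):=E\sum_tr_t$. For a baseline $b\in\mathbb R$, put

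$$s_t:=\sum_i\big(a_t^{(i)}-N\pi_t^{(i)}\big)\beta_t^{(i)},\qquad W:=\sum_t(r_t-b)\sum_{\tau\le t}s_\tau,\tag{2}$$

and $V(\theta):=W/\theta$. Algorithm 2 of [1], which we call the *original method*, uses a fresh run of MCL at each iteration and sets

$$\theta(k+1)=\theta(k)+\eta_kV(\theta(k)),\qquad\eta_k>0.\tag{3}$$

The *contrast* of $\theta$ is $\max_\mu\theta_\mu/\min_\mu\theta_\mu$. A run of (3) has *bounded contrast* if all its maps are positive and their contrasts are bounded.

### B. EQUIVALENT MAPS

Let $\mathbb G$ be the space of vectors $\nu$ such that, almost surely, $\langle\nu,\beta_t^{(i)}\rangle$ is independent of $i$ for every $t$. It contains $\mathbf 1$. It does not depend on $\theta$, because all positive maps give the same null events.

Let $\xi(\theta)$ be the orthogonal projection of $\log\theta$ onto $\mathbb G^\perp$. Let $\pi(\theta)$ list the probabilities (1) for the finitely many count tables $(\beta_t^{(i)})_i$ that occur with positive probability. We call $\pi(\theta)$ the *filter*. Two maps have the same filter exactly when they have the same $\xi$, and we then call them *equivalent*.

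A cell whose coordinate vector lies in $\mathbb G$ has no effect and is never updated by (3). We delete these cells and assume that some remain. The relation $\mathbf 1\in\mathbb G$ is preserved.

**Lemma 1:** The function $J$ and the first two moments of $W$ are rational in $\theta$, have no poles at positive maps, and depend only on $\xi$. The derivatives of $J$ and $\pi$ with respect to $\log\theta$ are bounded in each order. Moreover,

$$|W|\le C,\qquad W\perp\mathbb G,\qquad EV(\theta)=\nabla J(\theta),\qquad|\langle\log\theta,EW\rangle|\le C.$$

**Proof:** Relative to the map $\mathbf 1$, a run up to time $t$ has likelihood ratio $\prod_{\tau\le t}\prod_i(N\pi_\tau^{(i)})^{a_\tau^{(i)}}$. This ratio depends on the run only through counts, which take finitely many values. Hence $J$ and the moments are polynomials in the entries of $\pi$, and the derivatives of these entries in $\log\theta$ are again such polynomials.

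The gradient of the logarithm of the ratio in $\log\theta$ is $\sum_{\tau\le t}s_\tau$, which has mean zero. This gives $EV=\nabla J$, as in [1, Th. 1]. The bound and the orthogonality follow from (2). Finally,

$$\langle\log\theta,s_t\rangle=\sum_i\big(a_t^{(i)}-N\pi_t^{(i)}\big)\log\pi_t^{(i)},$$

whose expected absolute value is at most $2N\log N$. ∎

### C. CONVERGENCE PROBLEM

**Problem 1:** Determine the learning rates for which the generated maps converge up to scale, and identify the limit.

## III. HIGHLIGHTED MAP GENERATION

### A. REDUCTION TO THE UNIT SPHERE

Let $W_k$ be the vector (2) at iteration $k$, and define

$$Y_k:=|\theta(k)|^2,\qquad x_k:=\theta(k)/|\theta(k)|,\qquad V_k:=W_k/x_k,\qquad\alpha_k:=\eta_k/Y_k.$$

The right side of (3) is $\sqrt{Y_k}(x_k+\alpha_kV_k)$, so $\alpha_k$ is the effective step. Since $\langle x_k,V_k\rangle=0$,

$$Y_{k+1}^2=Y_k^2+\big(2+\alpha_k^2|V_k|^2\big)\eta_k^2|V_k|^2.\tag{4}$$

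This suggests comparing $\alpha_k$ with the *normalized learning rate*

$$\gamma_k:=\eta_k/\sqrt{S_k},\qquad S_k:=1+\sum_{j<k}\eta_j^2.\tag{5}$$

### B. METHOD WITH A CONTRAST LIMIT

For $K\ge2$, let $\mathcal C_K$ be the closed convex cone $\{\theta:\theta_\mu\le K\theta_{\mu'}\text{ for all }\mu,\mu'\}$. Let $\mathcal S_K$ be its set of unit vectors. Choose deterministic limits $2\le K_0\le K_1\le\cdots$ that are constant or tend to infinity. The *projected method* starts from a positive $\theta(0)\in\mathcal C_{K_0}$ and repeats these steps:

1) Compute the right side of (3), and call it $\tilde\theta$.
2) Compute the Euclidean projection $\bar\theta$ of $\tilde\theta$ onto $\mathcal C_{K_{k+1}}$.
3) Set $\theta(k+1)=|\tilde\theta|\,\bar\theta/|\bar\theta|$.

We have $\bar\theta\ne0$ because $\langle\tilde\theta,\theta(k)\rangle>0$. Step 3) does not change the filter, and it preserves (4). The method agrees with (3) whenever $\tilde\theta$ respects the contrast limit.

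The stationary points under the limit $K$ form the set

$$\mathcal Z_K:=\{x\in\mathcal S_K:\langle u,\nabla J(x)\rangle\le0\text{ for all }u\in\mathcal S_K\}.$$

### C. THEORETICAL ANALYSIS

We use the following conditions.

**(B1)** For every positive map and every $\nu\notin\mathbb G$, the variable $\langle\nu,W\rangle$ is not almost surely constant.

**(B2)** $\sum_k\eta_k=\infty$.

**(B3)** For every $p>0$, we have $\sum_k\exp(-K_k^{-p}/\gamma_k)<\infty$, and $K_{k+1}-K_k\le\gamma_kK_k^{-p}$ for all large $k$.

For constant $K_k$, and by convention for the original method, (B3) means

$$\sum_k\exp(-c/\gamma_k)<\infty\quad\text{for every }c>0.\tag{6}$$

Call a sequence *negligible* if, for every $p$, its absolute value is at most $K_k^{-p}$ for all large $k$. Every negligible sequence tends to zero.

**Theorem 1:** Assume (B1)–(B3). For the projected method, almost surely, $J(\theta(k))$ converges and $\operatorname{dist}(x_k,\mathcal Z_{K_k})$ is negligible. Moreover, for all large $k$,

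$$\max_\mu\partial_\mu J(x_k)\le C/\log K_k.\tag{7}$$

For the original method, almost surely on the event of bounded contrast, $J(\theta(k))$ converges and $\nabla J(x_k)\to0$.

**Proof:** See Appendix A.

Suppose that $K_k\to\infty$. Since $\langle x,\nabla J(x)\rangle=0$, (7) also gives $x_{k,\mu}\partial_\mu J(x_k)\to0$ for every cell. These are the first-order conditions for maximizing $J$ with no contrast limit. They are stated at the normalized map, so they are not a consequence of the growth of $|\theta(k)|$ alone.

To describe the limit, fix a positive map $\theta^*$ and put $v_\mu:=EW_\mu^2$ at $\theta^*$. By (B1), $v_\mu>0$. The *balanced map* $x^*$ is the unit vector equivalent to $\theta^*$ that minimizes

$$E|V(x)|^2=\sum_\mu v_\mu/x_\mu^2 .$$

Let $\lambda$ be the minimum. The minimizer exists and is unique, because $\log\sum\theta_\mu^2+\log\sum v_\mu\theta_\mu^{-2}$ is strictly convex and coercive in $\log\theta$ modulo $\mathbf 1$.

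**Theorem 2:** Assume (B1)–(B3). Let $\xi(\theta^*)$ be a strict local maximizer of $J$ as a function of $\xi$. Let $\mathbb D$ be the set of positive unit vectors whose trajectory under $\dot x=\nabla J(x)$ stays positive and satisfies $\xi(x)\to\xi(\theta^*)$. Consider either

(a) the projected method with $K_k\to\infty$, or

(b) the original method on the event of bounded contrast.

Almost surely, if $(x_k)$ has a limit point in $\mathbb D$, then $\xi(\theta(k))\to\xi(\theta^*)$. On this event, if $\sum\eta_k^2=\infty$, then

$$x_k\to x^*,\qquad|\theta(k)|^4/S_k\to2\lambda.\tag{8}$$

On the same event in case (b), if $\sum\eta_k^2<\infty$, then $\theta(k)$ converges to a map equivalent to $\theta^*$.

**Proof:** See Appendix B.

For a constant learning rate, (8) gives $\alpha_k\sim(2\lambda k)^{-1/2}$, whatever the value of the constant.

The next theorem removes the basin assumption. For $w=(w_1,\dots,w_T)\in\mathbb R^{MT}$, consider the perturbed rewards

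$$r_t+\Big\langle w_t,\sum_ia_t^{(i)}\beta_t^{(i)}\Big\rangle.\tag{9}$$

These are again bounded functions of $t$ and the resampled set, and $w$ may be arbitrarily small.

**Theorem 3:** Let $\eta_k=\eta_0(k+1)^s$ with $\eta_0>0$ and $s>-1/2$, and let $K_k=K_0+\log\log(k+e)$. For Lebesgue-almost every $w$ for which the rewards (9) satisfy (B1), the projected method with these rewards has the following properties almost surely.

1) The filter $\pi(\theta(k))$ converges.
2) The distance from $x_k$ to the local maximizers of $J$ on $\mathcal S_{K_k}$ is negligible.
3) Either the contrast tends to infinity, or (8) holds for a map $\theta^*$ that is a local maximizer among all positive maps and is strict up to equivalence.

**Proof:** See Appendix C.

The last theorem limits the growth of the learning rate.

**Theorem 4:** Assume (B1). Suppose that, for some $\delta>0$ and infinitely many $n$, we have $\gamma_k\ge\delta/\log n$ for all $k\in[n,2n]$. For the projected method, $x_k$ converges to a positive vector of contrast less than $\sup_kK_k$ with probability zero. For the original method, it converges to a positive vector with probability zero.

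**Proof:** On the event of such convergence, the projection is eventually inactive and $V_k$ is bounded. The angle between $x_k$ and $x_{k+1}$ is then $\arctan(\alpha_k|V_k|)$, so $\alpha_k|V_k|\to0$. By (4), $\alpha_k\ge c'\gamma_k$ for some random $c'>0$.

By (B1) and continuity, every positive unit vector has a neighborhood $U$ on which $P(\langle e,V(x)\rangle\ge c)\ge c$, for some unit vector $e$ and some $c\in(0,1)$. Countably many such neighborhoods cover all possible limits. Fix one, and call iteration $k$ good if $x_k\notin U$ or $\langle e,V_k\rangle\ge c$.

Divide $[n,2n]$ into segments of length $\lfloor c''\log n\rfloor$, where $c''=1/(2\log(1/c))$. Given the past, each segment is entirely good with probability at least $n^{-1/2}$. Almost surely, a good segment therefore exists for every large $n$. If the limit lies in $U$, each late good iteration increases $\langle e,x_k\rangle$ by at least $c\alpha_k/2$. Thus $x_k$ moves by a fixed positive amount infinitely often, a contradiction. ∎

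We now explain the conditions.

*Condition (B1)* holds if $r_t>b$ always. To see this, write $\langle\nu,W\rangle=\sum_tR_t\langle\nu,s_t\rangle$ with $R_t=\sum_{\tau\ge t}(r_\tau-b)>0$. At the first time when $\langle\nu,s_t\rangle$ is not almost surely zero, it takes both signs. Each later term has conditional mean zero, so with positive probability none has the opposite sign. Hence $\langle\nu,W\rangle$ takes both signs.

Condition (B1) also holds for every $b$ if $(r_1,\dots,r_T)$ gives probability zero to every affine hyperplane. Indeed, for some values of the counts that have positive probability, $\langle\nu,W\rangle$ is a nonconstant affine function of the rewards. Theorems 1 and 2 do not use (B1) when $\sum\eta_k^2<\infty$.

*Condition (6)* holds for every bounded learning rate, since then $\sum\gamma_k^4\le C\sum(S_k^{-1}-S_{k+1}^{-1})<\infty$. It also holds when $\gamma_k\log k\to0$. If $\gamma_k$ is nonincreasing and $\gamma_k\log k\not\to0$, Theorem 4 applies instead. For $\eta_k=\exp(k/\log^s(k+2))$ with $s>0$, we have $\gamma_k\sim\sqrt2(\log k)^{-s/2}$. Thus (6) holds for $s>2$, and Theorem 4 applies for $s\le2$.

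*Condition (B3)* can be met with $K_k\to\infty$ whenever (B2) and (6) hold. First, $\sum\gamma_k=\infty$. This follows from (B2) if $S_k$ is bounded, and from $S_k=\prod_{j<k}(1+\gamma_j^2)$ otherwise. Choose increasing indices $k_j$ with $\sum_{k\ge k_j}\exp(-j^{-j}/\gamma_k)\le2^{-j}$. Increase $K_k$ by $\gamma_ke^{-K_k}$ per iteration, subject to the cap $K_k\le\max(K_0,j)$ for $k<k_{j+1}$.

## IV. EXAMPLES

Take $T=1$, $b=0$, one beam, and two motionless particles that see different cells.

First let the reward be 2 if both particles survive and 1 otherwise. Then

$$J=1+2\theta_1\theta_2/(\theta_1+\theta_2)^2,$$

and $\mathcal Z_K$ consists of $x^*=(1,1)/\sqrt2$. The noise persists there, with $\lambda=2$. Under (B2) and (B3), the projected method converges to $x^*$ almost surely. Under the hypothesis of Theorem 4, it does so with probability zero. This shows the sharpness of (6) for nonincreasing $\gamma_k$.

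Next let the reward be $1+a_1^{(1)}$. Then $J=1+2\theta_1/(\theta_1+\theta_2)$ has no critical point. By Theorem 1, under (A7) the original method has bounded contrast with probability zero. It therefore cannot stay in a compact box of positive maps. In contrast, the projected method satisfies $J(\theta(k))\to3=\sup J$ under (B2), (B3), and $K_k\to\infty$.

## V. CONCLUSION

For the likelihood field model with nondegenerate noise, highlighted map generation reduces its own effective step. A decaying learning rate is therefore unnecessary, and a slowly relaxed contrast limit replaces the boundedness assumption.

The results rely on scale invariance and do not cover every measurement model allowed in [1]. Theorem 1 gives first-order stationarity only, and none of the theorems asserts global optimality.

## APPENDIX A
## PROOF OF THEOREM 1

We use these facts from semialgebraic geometry [26].

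- Sets defined by first-order formulas in polynomial inequalities are semialgebraic. Each is a finite union of connected $C^1$ manifolds.
- A semialgebraic function of $K$ is $C^1$ for large $K$. If it is positive, it is eventually at least $K^{-C}$. If it is bounded, it has a limit and its derivative tends to zero.
- A semialgebraic family of finite sets indexed by $K$ consists, for large $K$, of finitely many disjoint semialgebraic curves.

Entries of points in the convex hull of $\mathcal S_K$ are at least $1/(K\sqrt M)$. By Lemma 1, on this hull,

$$|V|+|\nabla J|+\|D\pi\|\le CK,\qquad\|\nabla^2J\|\le\Lambda_K:=C_1K^2,\tag{10}$$

where $C_1\ge1$. Since $K\ge2$, constant factors can be absorbed into powers of $K$.

By (B3), $\gamma_k$ is negligible. Divide the iterations into consecutive *blocks* $[n_i,n_{i+1})$ such that $\sum\gamma_k\in[1,2]$ on each late block. The increase of $K_k$ over a block is negligible.

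**Lemma 2:** Let $\zeta_k$ be martingale differences. The following hold almost surely.

(i) If $|\zeta_k|\le\eta_k^2K_k^C$ and $S_k\to\infty$, then $\sum_{j<k}\zeta_j=o(S_k)$.

(ii) If $|\zeta_k|\le\gamma_kK_k^C$, then the largest partial sum within a block is negligible.

**Proof:** For (i), group the indices by $2^i\le S_j<2^{i+1}$. In a late group, the squared bounds on $|\zeta_j|$ sum to at most $2^{2i+3}\max_j\gamma_j^2K_j^{2C}$. By the maximal Azuma inequality, a partial sum in the group exceeds $\varepsilon2^i$ in absolute value with probability at most

$$2\exp\Big(-c\varepsilon^2\big/\max_j\gamma_j^2K_j^{2C}\Big).$$

The maximizing indices of different groups are distinct, so these bounds are summable by (B3). The Borel–Cantelli lemma and a geometric sum give (i).

For (ii), the same inequality bounds the probability of exceeding $K_{n_i}^{-p}$ in block $i$ by $C\exp(-K_{n_i}^{-p'}/\max_j\gamma_j)$, where $p'$ depends on $p$. This is again summable. ∎

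**Lemma 3:** Almost surely, there is a finite $p$ such that

$$K_k^{-p}\gamma_k\le\alpha_k\le K_k^p\gamma_k\quad\text{for all }k.\tag{11}$$

**Proof:** We have $\alpha_k/\gamma_k=\sqrt{S_k}/Y_k$. If $S_k$ is bounded, the upper bound follows from $Y_k\ge Y_0$.

Otherwise, (B1), compactness, and the semialgebraic facts give $E_j|V_j|^2\ge K_j^{-C}$. Apply Lemma 2(i) to $\eta_j^2(|V_j|^2/E_j|V_j|^2-1)$. For large $k$, this gives

$$\sum_{j<k}\eta_j^2|V_j|^2\ge K_k^{-C}S_k/2,$$

and (4) yields the upper bound.

In both cases $\alpha_k|V_k|\to0$. Then (4) bounds $Y_k^2$ by a random constant times $K_k^2S_k$, which is the lower bound. ∎

Lemma 2(ii) now also holds when $|\zeta_k|\le\alpha_kK_k^C$. For each integer $p$, apply it to $\zeta_k$ multiplied by the predictable indicator of $\{\alpha_k\le K_k^p\gamma_k\}$.

**Lemma 4:** For $u\in\mathcal S_{K_k}$,

$$|u-x_{k+1}|^2\le|u-x_k|^2-2\alpha_k\langle u,V_k\rangle+\alpha_k^2|V_k|^2.\tag{12}$$

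In particular, $|x_{k+1}-x_k|\le\alpha_k|V_k|$. For $u,x\in\mathcal S_K$,

$$\big|J(u)-J(x)-\langle u,\nabla J(x)\rangle\big|\le\tfrac12\Lambda_K|u-x|^2.\tag{13}$$

**Proof:** Put $\tilde x=x_k+\alpha_kV_k$. Its projection $\bar x$ onto the cone satisfies $|\bar x|\le|\tilde x|$ and $\langle u,\bar x\rangle\ge\max(0,\langle u,\tilde x\rangle)$. Hence

$$\langle u,x_{k+1}\rangle\ge\frac{\langle u,\tilde x\rangle}{|\tilde x|}\ge\langle u,\tilde x\rangle-(|\tilde x|-1)\ge\langle u,\tilde x\rangle-\tfrac12\alpha_k^2|V_k|^2.$$

This is (12). Taylor's formula and $\langle x,\nabla J(x)\rangle=0$ give (13). ∎

We now prove the theorem.

*Step 1: The envelope.* For $x\in\mathcal S_K$, define

$$H_K(x):=\max_{u\in\mathcal S_K}\{J(u)-\Lambda_K|u-x|^2\},\qquad D_K:=H_K-J\ge0.\tag{14}$$

These functions are continuous in $x$, uniformly bounded, and semialgebraic in $(x,K)$. By (13), a maximizer $u$ satisfies

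$$\langle u,\nabla J(x)\rangle\ge D_K(x)+\tfrac12\Lambda_K|u-x|^2.\tag{15}$$

Write $H_k,D_k,\Lambda_k$ for the values at $(x_k,K_k)$, and choose a maximizer $u_k$ measurably. Testing (14) at iteration $k+1$ with $u_k$ and using (12), we obtain

$$H_{k+1}\ge H_k+2\Lambda_k\alpha_k\langle u_k,V_k\rangle-\Lambda_k\alpha_k^2|V_k|^2-4(\Lambda_{k+1}-\Lambda_k).\tag{16}$$

*Step 2: Stationary values.* Along a $C^1$ curve $z(s)$ in $\mathcal Z_K$, the function $s'\mapsto\langle z(s'),\nabla J(z(s))\rangle$ is maximal at $s'=s$. Thus $J$ is constant on the curve, and $J(\mathcal Z_K)$ is finite.

For the constant value of $K$, or for all large $K$, list its elements as $c_1(K)<\dots<c_n(K)$. The gaps are at least $K^{-C}$. In the second case, each $c_j$ has a limit and a bounded derivative.

If $D_K(x)=0$, testing (14) with $(x+su)/|x+su|$ and letting $s\downarrow0$ shows that $x\in\mathcal Z_K$. Compactness and the semialgebraic facts therefore give, for each integer $q$, a $p$ such that, for large $k$,

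$$D_k\le K_k^{-p}\quad\Longrightarrow\quad\operatorname{dist}(x_k,\mathcal Z_{K_k})\le K_k^{-q}.\tag{17}$$

*Step 3: Ascent over blocks.* We now argue on a fixed sample path. Let $n_i\le k\le l\le n_{i+2}$. By (15), (16), and Lemmas 2 and 3,

$$H_l\ge H_k+\sum_{j=k}^{l-1}\alpha_jD_j-\text{(a negligible term)}.\tag{18}$$

Testing (14) with $u_k$ also gives, for $j\ge k$,

$$D_j\ge D_k-K_j^C\Big(\sum_{j'=k}^{j-1}\alpha_{j'}+K_j-K_k\Big).$$

Suppose that $D_k\ge K_k^{-q}$. Then $D_j\ge K_k^{-q}/2$ until the sum of the effective steps reaches a fixed negative power of $K_k$. Together with (11) and (18), this proves the following statement.

**(G)** For every $q$ there is a $p$ such that, for large $i$, the conditions $D_k\ge K_k^{-q}$ and $\sum_{j=k}^{l-1}\gamma_j\ge1$ imply $H_l\ge H_k+K_k^{-p}$.

*Step 4: Convergence.* Take $q$ so large that the gaps in Step 2 exceed $4K^{-q}$. Consider the levels $c_j(K)\pm K^{-q}$ and the value of $H$ at the starts of the blocks. Each level moves negligibly during a block.

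If $H$ is at least $K^{-q}/2$ from every $c_j(K)$, then (10) and (17) bound $D$ below by a fixed negative power of $K$. By (G), $H$ gains at least $K^{-p}$ during the block. Otherwise, $H$ is at least $K^{-q}/2$ from every level, and by (18) it loses at most a negligible amount. Thus, eventually, no level is crossed downward.

There are finitely many levels, so $H$ eventually stays in one of the regions they bound. It cannot stay in a region containing no $c_j$, because $H$ is bounded and $\sum_iK_{n_i}^{-p}=\infty$. This divergence is clear for constant $K$, and otherwise follows from $K_{n_{i+1}}-K_{n_i}\le K_{n_i}^{-p}$ for large $i$.

Since $q$ is arbitrary and the $c_j$ are separated, $H_{n_i}-c_j(K_{n_i})$ is negligible for one fixed $j$. By (18), so is $H_k-c_j(K_k)$. Then (G) shows that $D_k$ is negligible. The distance statement follows from (17), and $J(x_k)=H_k-D_k$ converges.

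*Step 5: The gradient.* Let $z\in\mathcal Z_K$. If its contrast is less than $K$, then $\nabla J(z)=0$. Otherwise, $\partial_\mu J(z)$ can be positive only at the largest entries of $z$ and negative only at the smallest.

Let $\sigma$ be the sum of the positive entries of $EW=z\nabla J(z)$. All the entries sum to zero, so Lemma 1 gives

$$\sigma\log K=\langle\log z,EW\rangle\le C.$$

The largest entry of $z$ is at least $M^{-1/2}$. Hence $\max_\mu\partial_\mu J(z)\le C/\log K$, and (10) transfers this bound to $x_k$.

Finally, a run of the original method with bounded contrast is also a run of the projected method with any larger constant integer limit $K$. Its limit points lie in $\mathcal Z_K$ and have contrast less than $K$, so they are critical. A countable union over $K$ completes the proof. ∎

## APPENDIX B
## PROOF OF THEOREM 2

As above, we treat case (b) as a projected run with constant $K$ in which the projection is never active. Put $\xi_k=\xi(x_k)$ and $\xi^*=\xi(\theta^*)$.

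*Step 1: Convergence of $\xi_k$.* When the projection is inactive,

$$x_{k+1}=x_k+\alpha_k\nabla J(x_k)+\alpha_k(V_k-\nabla J(x_k))+O(\alpha_k^2|V_k|^2).$$

By (11) and (B3), any fixed amount of effective time $\sum\alpha_j$ after iteration $k$ is covered by at most $K_k^p$ blocks, for some $p$. By Lemma 2(ii), the partial sums of the last two terms over such a window tend to zero.

Let $\bar x\in\mathbb D$ be a limit point. On a bounded time interval, its trajectory stays in a compact set of positive vectors. In case (a), the projection is eventually inactive near this set. Gronwall's inequality shows that every point of the trajectory is a limit point of $(x_k)$. Hence $\xi^*$ is a limit point of $(\xi_k)$, and Theorem 1 gives $J(x_k)\to J(\theta^*)$.

On each small closed annulus around $\xi^*$, the objective is bounded away from $J(\theta^*)$. Since $|\xi_{k+1}-\xi_k|\to0$, the sequence eventually cannot cross the annulus. Thus $\xi_k\to\xi^*$. The remaining steps use only this convergence.

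*Step 2: Square-summable rates.* Put $y=\theta(k)^2$. Before projection,

$$\tilde\theta^2=y+2\eta_kW_k+d_k,\qquad d_k:=\eta_k^2W_k^2/y,\tag{19}$$

and $Y_{k+1}-Y_k=\|d_k\|_1$.

In case (b) with $\sum\eta_k^2<\infty$, the $d_k$ are summable. Since $W_k\perp\mathbb G$, the projection of $y$ onto $\mathbb G$ converges, and so does $Y_k$. Any two limit points $y',y''$ are positive and satisfy $y'-y''\perp\mathbb G$ and $\log y'-\log y''\in\mathbb G$. Therefore $\langle y'-y'',\log y'-\log y''\rangle=0$, which forces $y'=y''$.

From now on, assume that $S_k\to\infty$.

*Step 3: An entropy function.* Put $y^*=(x^*)^2$. For a nonnegative vector $y$ with sum $Y>0$, define

$$\Phi(y):=\sum_\mu y_\mu\log\frac{y_\mu}{Yy_\mu^*},\qquad\Psi(y):=\min\{\Phi(y'):y'\ge0,\ y'-y\perp\mathbb G\}.$$

Both functions are homogeneous of degree one and lie in $[0,CY]$. For positive $y$, the minimizer $\hat y$ has sum $Y$. It is positive, because the entropy has infinite slope at zero. Its first-order condition is

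$$\ell:=\nabla\Phi(\hat y)=\log\frac{\hat y}{Yy^*}\in\mathbb G.$$

We claim that

$$|\log(y/\hat y)|\le C|\xi(\sqrt y)-\xi^*|.\tag{20}$$

The vector $\log(y/\hat y)$ has the sign pattern of $y-\hat y\in\mathbb G^\perp$. The closure of the cone of vectors with this pattern meets $\mathbb G$ only at zero, since each of its nonzero elements has a positive inner product with $y-\hat y$. On this cone, the norm is therefore at most a constant times the distance to $\mathbb G$. There are finitely many patterns, and the distance from $\log(y/\hat y)$ to $\mathbb G$ is $2|\xi(\sqrt y)-\xi^*|$. This proves (20).

The first-order condition for the balanced map is $v/y^*-\lambda y^*\perp\mathbb G$. Using $se^{-s}\le s$ and Jensen's inequality, we get

$$\sum_\mu\frac{v_\mu}{y_\mu^*}\ell_\mu e^{-\ell_\mu}\le\lambda\sum_\mu y_\mu^*\ell_\mu\le\lambda\log\sum_\mu y_\mu^*e^{\ell_\mu}=0.\tag{21}$$

Finally, suppose that $\xi(\sqrt y)\to\xi^*$ and $\max_\mu|d_\mu|/y_\mu\to0$. By (20),

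$$\Psi(y+d)\le\Phi(\hat y+d)\le\Psi(y)+\langle\ell,d\rangle+o(\|d\|_1).\tag{22}$$

*Step 4: One iteration.* By (11), all relative changes of the entries in one iteration tend to zero. The term $2\eta_kW_k$ in (19) does not change $\Psi$.

We check that, in case (a), projection followed by rescaling eventually does not increase $\Psi$. Suppose that $n:=\bar\theta-\tilde\theta\ne0$. Then $\bar\theta$ has contrast $K_{k+1}$ and $\langle n,\bar\theta\rangle=0$. The vector $n$ is positive only at the smallest entries of $\bar\theta$ and negative only at the largest. Also $|n|\le|\tilde\theta-\theta(k)|=o(\min_\mu\bar\theta_\mu)$.

Put $\sigma=\sum_{n_\mu>0}n_\mu\bar\theta_\mu$. Entrywise, $\bar\theta^2-\tilde\theta^2=(2+o(1))n\bar\theta$. By (20), $\ell_\mu\le C-2\log K_{k+1}$ at the smallest entries, and $\ell_\mu\ge-C$ at the largest. By (22), the projection changes $\Psi$ by at most $\sigma(C-3\log K_{k+1})$. Rescaling multiplies $\Psi$ by $1+|n|^2/|\bar\theta|^2$, which adds at most $C|n|^2=o(\sigma)$. The total is negative for large $k$.

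In both cases, with $\Psi_k$ and $\ell_k$ evaluated at $\theta(k)^2$, we conclude that

$$\Psi_{k+1}\le\Psi_k+\langle\ell_k,d_k\rangle+o(\|d_k\|_1).\tag{23}$$

*Step 5: Summation.* Let $\bar d_k=E_kd_k$. By (20),

$$\bar d_{k,\mu}=(1+o(1))\frac{\eta_k^2v_\mu}{Y_ky_\mu^*}e^{-\ell_{k,\mu}}.$$

In the sum on the left of (21), the negative terms outweigh the positive terms. Since $\ell_{k,\mu}\le C$, it follows that $\langle\ell_k,\bar d_k\rangle\le o(\|\bar d_k\|_1)$.

On every path, (20) gives $|\ell_k|\le C\log K_k$. Thus the martingale differences

$$Y_k\langle\ell_k,d_k-\bar d_k\rangle\quad\text{and}\quad Y_k\langle\mathbf 1,d_k-\bar d_k\rangle=\eta_k^2\big(|V_k|^2-E_k|V_k|^2\big)$$

are bounded by $\eta_k^2K_k^C$. Their partial sums are $o(S_k)$ by Lemma 2(i). Since $E_k|V_k|^2\ge E_k|W_k|^2\to\sum_\mu v_\mu>0$, (4) gives $Y_k^2\ge cS_k$ for large $k$.

These partial sums are therefore $o(Y_k^2)$. Summation by parts, with $Y_{k+1}/Y_k\to1$, gives

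$$\sum_{j<k}\langle\ell_j,d_j-\bar d_j\rangle=o(Y_k),\qquad\sum_{j<k}\|\bar d_j\|_1=Y_k+o(Y_k).$$

Summing (23) now yields $\Psi_k=o(Y_k)$. So the relative entropy of $\hat y/Y_k$ with respect to $y^*$ tends to zero, and (20) gives $x_k\to x^*$. Then $E_k|V_k|^2\to\lambda$, and (4) gives $Y_k^2/S_k\to2\lambda$. ∎

## APPENDIX C
## PROOF OF THEOREM 3

**Lemma 5:** For almost every $w$ satisfying (B1), the following hold for all large $K$, with $\delta=K^{-C}$.

(i) The set $\pi(\mathcal Z_K)$ is finite.

(ii) If $z\in\mathcal Z_K$ is not a local maximizer on $\mathcal S_K$ and $0<\varrho\le\delta$, some $u\in\mathcal S_K$ satisfies $|u-z|\le\varrho$ and $J(u)\ge J(z)+\delta\varrho^2$.

(iii) Every maximizer $u$ in (14) satisfies $|u-x|\ge\delta\operatorname{dist}(x,\mathcal Z_K)$.

(iv) For $u,x\in\mathcal S_K$, we have $\operatorname{Var}\langle u,V(x)\rangle\ge\delta(J(u)-H_K(x))-|u-x|^4/\delta$.

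In addition, every critical point of $J$ on $\mathbb G^\perp$ is nondegenerate.

**Proof:** The perturbed objective is $J_0+\langle w,\psi\rangle$, where $J_0$ is the unperturbed one and $\psi_t=E\sum_ia_t^{(i)}\beta_t^{(i)}$. We first show that $\psi$ is an immersion in $\xi$.

Given $\nu\notin\mathbb G$, let $t$ be the first time at which $\langle\nu,\beta_t^{(i)}\rangle$ depends on $i$ with positive probability. Along $\theta e^{s\nu}$, the law of the particles before resampling at time $t$ is fixed. The derivative of $\langle\nu,\psi_t\rangle$ is thus $N$ times the expected variance of $\langle\nu,\beta_t^{(i)}\rangle$ under $\pi_t$, which is positive.

Fix $K$, and let constants depend on it for now. The set $P=\xi(\mathcal S_K)$ is a polytope, being the projection of $\{\varphi:\max\varphi-\min\varphi\le\log K\}$. Hoffman's error bound [27] states that the distance to the solutions of a feasible linear system is at most a constant times the residual. Applied to $\log x$, it gives a *lifting property*: for $x\in\mathcal S_K$ and $\xi'\in P$, some $x'\in\mathcal S_K$ satisfies

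$$\xi(x')=\xi',\qquad|x'-x|\le C|\xi'-\xi(x)|.$$

Hence stationarity and local maximality on $\mathcal S_K$ correspond to the same properties on $P$.

Let $F$ be a face of $P$. Since $\psi$ is an immersion, the gradient of $J$ along $F$ is a surjective affine function of $w$. By parametric transversality, for almost every $w$, all critical points on the affine hull of $F$ are nondegenerate and none lies on a proper face of $F$. Fix $w$ with this property for every face. This gives (i), and the case $F=P$ gives the last assertion.

Let $\xi^*$ be stationary and lie in the relative interior of $F$. It is critical on the face where $\langle\nabla_\xi J(\xi^*),\cdot\rangle$ is maximal, so that face is $F$. Write a nearby point of $P$ as $\xi^*+d+d'$, with $d$ parallel to $F$ and $d'$ orthogonal to it. Since $P$ is a polytope,

$$\langle\nabla_\xi J(\xi^*),d+d'\rangle\le-c|d'|.\tag{24}$$

If the Hessian along $F$ is negative definite, Taylor's formula and (24) make $\xi^*$ a strict local maximizer. Otherwise, that Hessian has a positive eigenvalue. Moving along an eigenvector and lifting proves (ii).

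For (iii), it suffices to consider small $|u-x|$. Optimality of $u$ and lifting show that $J$ has slope at most $C|u-x|$ in every feasible unit direction at $\xi(u)$. By compactness, $\xi(u)$ is near a stationary point, so we can write it as $\xi^*+d+d'$. If $d'\ne0$, the feasible direction $-d'/|d'|$ has slope at least $c/2$ by (24), which is impossible. Hence $d'=0$, and nondegeneracy gives $|d|\le C|u-x|$. Lifting proves (iii).

For (iv), we have $\langle u,V(x)\rangle=\langle u/x-\mathbf 1,W\rangle$ and $u/x-\mathbf 1=\log(u/x)+O(|u-x|^2)$. By (B1) and compactness,

$$\operatorname{Var}\langle u,V(x)\rangle\ge c|\xi(u)-\xi(x)|^2-C|u-x|^4.$$

Lifting gives $H_K(x)\ge J(u)-C|\xi(u)-\xi(x)|^2$, and (iv) follows.

By Fubini's theorem, for almost every $w$, statements (i)–(iv) hold for almost every $K$ with some $\delta>0$. They are first-order conditions in $(K,\delta)$ and remain true when $\delta$ decreases. The facts in Appendix A show that they hold for all large $K$ with $\delta=K^{-C}$. ∎

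We now prove the theorem. Here $\gamma_k$ is of exact order $k^{-1/2}$, so (B2) and (B3) hold.

*Step 1: Convergence of the filter.* For large $K$, the sets $\pi(\mathcal Z_K)$ form finitely many curves. Each has a limit, and they are at least $K^{-C}$ apart. Let $z_k$ be a nearest point to $x_k$ in $\mathcal Z_{K_k}$. Both $\pi(x_k)-\pi(z_k)$ and $\pi(x_{k+1})-\pi(x_k)$ are negligible. Thus $\pi(z_k)$ eventually follows one curve, which proves 1).

Local maximality depends only on the filter and is a first-order condition. Along each curve, it therefore holds for all large $K$ or fails for all large $K$. Fix a curve on which it fails, and let $c_*(K)$ be the objective on that curve.

Fix integers $p$ and $k_0$, with $k_0$ large. Let $\tau$ be the first $k\ge k_0$ at which $\pi(z_k)$ is off this curve or $\alpha_k\sqrt k\notin[K_k^{-p},K_k^p]$. By Lemma 3 and a countable union, 2) follows if $\tau<\infty$ almost surely. Constants may now depend on $p$.

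Put $\Delta_k=H_k-c_*(K_k)$ and $g_k=|u_k-x_k|^2$, and let $k_0\le k<\tau$. By (15), (16), and $K_{k+1}-K_k\le1/k$,

$$\Delta_{k+1}\ge\Delta_k+\alpha_kg_k+\zeta_k-K_k^C/k,\tag{25}$$

where $E_k\zeta_k=0$ and $|\zeta_k|\le\alpha_kK_k^C\sqrt{g_k}$. Applying (13) at $z_k$ gives

$$\Delta_k\le\tfrac12\Lambda_k|u_k-z_k|^2-\Lambda_kg_k\le\Lambda_k|x_k-z_k|^2.$$

With Lemma 5(iii), we obtain

$$g_k\ge K_k^{-C}\max\big(\Delta_k,|x_k-z_k|^2\big).\tag{26}$$

*Step 2: A small excess leads to escape.* Put $\varepsilon_k=K_k^{C_2}k^{-1/2}$ with $C_2$ large. This sequence eventually decreases. Suppose that $\Delta_k\ge2\varepsilon_k$ at a large $k<\tau$. Stop at $\tau$ or at the first $j$ with $\Delta_j<\varepsilon_k$. Before stopping, (26) and the choice of $C_2$ give

$$K_j^C/j\le\tfrac14\alpha_jg_j,\qquad\alpha_j^2K_j^{2C}g_j/(2\varepsilon_k)\le\tfrac14\alpha_jg_j.$$

By (25) and Hoeffding's lemma, the stopped process

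$$\exp\Big(-\frac1{\varepsilon_k}\Big(\Delta_j-\frac12\sum_{i=k}^{j-1}\alpha_ig_i\Big)\Big)$$

is a nonnegative supermartingale. If stopping never occurred, the sum would diverge by (26) while $\Delta_j$ stayed bounded. So stopping occurs almost surely.

The process starts at most at $e^{-2}$ and is at least $e^{-1}$ when $\Delta_j<\varepsilon_k$. Hence the conditional probability of $\tau<\infty$ is at least $1-e^{-1}$. By Lévy's zero–one law, almost surely on $\{\tau=\infty\}$,

$$\Delta_k<2\varepsilon_k\quad\text{for all large }k.\tag{27}$$

*Step 3: The noise produces such an excess.* For large $n$, put $K=K_n$ and $\varrho^2=K^{C_3}n^{-1/2}$. We have $K_j\le K+1$ for $j\le3n$. Choose one $\delta=K^{-C}$ for which Lemma 5 holds throughout $[n,3n]$.

Suppose that $k\in[n,2n)$, $k<\tau$, and $|x_k-z_k|\le\varrho$. Take $u$ from Lemma 5(ii) and put $R_j=|u-x_j|^2$, so that $R_k\le4\varrho^2$. Start an *attempt* at $k$. It succeeds at the first $j$ with

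$$j=\tau\quad\text{or}\quad H_j\ge J(u)-\delta\varrho^2/2.$$

It fails if, before this, $R_j>9\varrho^2$ or $j-k=\lceil\sqrt n\rceil$. During an attempt, $c_*(K_j)$ changes by $O(n^{-1/2})$. For large $C_3$, a success before $\tau$ therefore gives $\Delta_j\ge2\varepsilon_j$.

While the attempt runs, $J(x_j)\le H_j<J(u)$. By (12) and (13),

$$R_{j+1}\le R_j-\zeta_j'+K^C\varrho^2/\sqrt n,\qquad\zeta_j':=2\alpha_j\langle u,V_j-\nabla J(x_j)\rangle.$$

Here $|\zeta_j'|\le K^C\varrho/\sqrt n$, and Lemma 5(iv) gives $E_j\zeta_j'^2\ge K^{-C}\varrho^2/n$ for large $n$.

Put $B=K^{C_4}\sqrt n$. Then $B|\zeta_j'|\le1$ for large $n$. Use $e^s\ge1+s+s^2/4$ for $|s|\le1$. The variance contributes at least $K^{2C_4-C}\varrho^2$ to the exponent, and the drift removes at most $K^{C_4+C}\varrho^2$. For large $C_4$, it follows that

$$\exp\big(-BR_j-9B\varrho^2(j-k)/\sqrt n\big)$$

is a submartingale during the attempt. It starts at least at $e^{-4B\varrho^2}$, never exceeds 1, and is at most $e^{-9B\varrho^2}$ on failure. Since $B\varrho^2=K^{C_3+C_4}$, each attempt succeeds with conditional probability at least $\exp(-K^{C_5})$ for some $C_5$.

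It remains to count the attempts. Sum (25) over $n\le k<\min(2n,\tau)$, take expectations, and use (26). This gives

$$E\sum_{n\le k<\min(2n,\tau)}|x_k-z_k|^2\le K^C\sqrt n.$$

Take $C_3$ larger than this $C$. By Markov's inequality, outside an event of probability tending to zero, $\tau=\infty$ implies that $|x_k-z_k|\le\varrho$ for at least $n/2$ indices in $[n,2n)$.

Start each attempt at the first such index after the previous one ends. This gives at least $\lfloor\sqrt n/4\rfloor$ attempts. The probability that this many attempts start and all fail is at most

$$\big(1-\exp(-K^{C_5})\big)^{\lfloor\sqrt n/4\rfloor},$$

which tends to zero because $K=O(\log\log n)$. By (27), the probability that $\tau=\infty$ and some attempt succeeds also tends to zero. Hence $P(\tau=\infty)=0$, which proves 2).

*Step 4: The limit.* If the limiting filter has a zero entry, (1) shows that the contrast tends to infinity.

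Otherwise, the logarithms of the probability ratios converge. They determine $\xi$ linearly, so $\xi(x_k)$ and $\xi(z_k)$ converge to a common point $\xi^*$. For large $k$, this point and $\xi(z_k)$ lie in the interior of $\xi(\mathcal S_{K_k})$. Thus $\xi(z_k)$ is an unconstrained local maximizer. Critical points are nondegenerate by Lemma 5, so eventually $\xi(z_k)=\xi^*$, and this maximum is strict. Steps 3–5 of Appendix B give (8), which proves 3). ∎
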